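# Dependency graphs and the convergence of bounded asynchronous nonlinear multisplitting iterations

Claude

*Autonomous unpublished manuscript*

The spectral radius condition of Szyld and Xu, imposed at the solution, gives local convergence of asynchronous nonlinear multisplitting methods. It is determined here when the same condition, imposed at every point with a small enough constant, forces every bounded iteration with arbitrary starting iterates to converge. The answer is a forbidden subgraph condition on the dependency graph of the iteration. Either spectral radius zero is insufficient, or any spectral radius below $1/(m(2^\Delta-1))$ suffices, where each variable is computed from at most $\Delta$ variables by at most $m$ processors. Planar graphs without triangles are of the second kind. Thus a mesh independent constant exists for iterations with the five-point pattern on a plane domain, and its order $1/m$ is optimal. No such constant exists on a doubly periodic grid, or for the seven-point pattern in three dimensions.

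**Keywords:** nonlinear multisplittings, asynchronous iterations, overlap, planar graphs

**AMS subject classification:** 65H10, 65Y05, 05C20

## 1. Introduction

Let $F:\mathbb R^n\to\mathbb R^n$ be nonlinear, and suppose that a solution $x^*$ of

$$F(x)=0 \tag{1}$$

is to be computed by $L$ processors. In a nonlinear multisplitting method [7], processor $l$ applies a map $T_l$ derived from a splitting of $F$, and the results are combined with diagonal weighting matrices $E_l$. Let

$$R(x)=\sum_{l=1}^L E_l\,|T_l'(x)|, \tag{2}$$

with absolute values taken entrywise, and let $\rho$ denote the spectral radius. Szyld and Xu [13, theorem 4.3 and lemma 4.5] proved that the asynchronous method converges locally if $\rho(R(x^*))<1$. They do not need a weighted max norm in which all the $T_l$ contract. The standard theorems that reach beyond a neighborhood of $x^*$ assume such a norm, a partial order, or a diagonal dominance condition relating distant points; see, e.g., [1,3,6,8,9].

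We ask how far the result of [13] extends away from the solution. Is there a $\lambda>0$ such that the condition

$$\rho(R(x))<\lambda\quad\text{for all }x \tag{3}$$

forces every bounded asynchronous iteration to converge? We allow finitely many arbitrary starting iterates, and we answer the question for every dependency graph of the iteration. If the graph contains a subgraph of a certain kind, which we call a trap, then even $\rho(R(x))\equiv0$ is not enough. Otherwise $\lambda=1/(m(2^\Delta-1))$ suffices, whatever the value of $n$. Here $\Delta$ bounds the in-degrees, and $m$ bounds the number of processors that update one variable.

We then show that a planar graph without triangles contains no trap. Consequently $\lambda=1/(31m)$ suffices for iterations with the five-point pattern on any plane domain, such as the L-shaped domain of [13]. This constant cannot be raised above $1/(2m+1)$, which is the exact value for two unknowns. We do not determine the exact five-point constant. With doubly periodic boundary conditions the same pattern contains a trap, and convergence can fail even from a common initial vector and without delays.

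For the synchronous iteration of one map, condition (3) with $\lambda=1$ goes back to LaSalle [11]. Cima, Gasull and Mañosas proved its sufficiency for polynomial maps [4] and for maps arising from scalar difference equations [5]. A Boolean analogue is studied in [12]. The combinatorial notion behind traps comes from the work of Tselentis and Baumeler [14] on causal structures in quantum theory. We use two of their ideas: a cycle without siblings can be made to transmit a signal, and a vertex can block cycles by selecting just one of its children. The example of section 6 smooths a Boolean map of Araújo, Feix, Baumeler and Wolf; see [2,14].

The model and the graphs are described in section 2. The characterization is proved in section 3, and planar graphs are treated in section 4. Section 5 concerns the effect of overlap. We close with an explicit example on standard grids.

## 2. Asynchronous multisplitting methods and their graphs

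We write $x(i)$ for the $i$th component of $x$. A nonlinear multisplitting of $F$ consists of maps $\widehat F_l$ with $\widehat F_l(x,x)=F(x)$ and nonnegative diagonal matrices $E_l$ with $\sum_l E_l=I$. In the asynchronous nonlinear multisplitting (ANM) method, $y=T_l(x)$ solves $\widehat F_l(x,y)=0$. In its variants this solution is approximated by a Newton or SOR step [13].

To cover all of these, we call any collection $(T_l,E_l)$, $l=1,\dots,L$, a *method* if the $T_l:\mathbb R^n\to\mathbb R^n$ are continuously differentiable and have a common fixed point $x^*$. A *run* is a sequence of vectors $x_l^k$, $k\ge0$, such that for some $k_0$ and all $k>k_0$,

$$x_l^k=\begin{cases}T_l\Big(\sum_{j=1}^L E_jx_j^{r(j,k)}\Big),& l\in J_k,\\[2pt] x_l^{k-1},& l\notin J_k.\end{cases} \tag{4}$$

As usual, $0\le r(j,k)<k$, $r(j,k)\to\infty$ as $k\to\infty$, and every $l$ belongs to infinitely many of the sets $J_k$. The iterates with $k\le k_0$ are arbitrary. The model of [13] is the case $k_0=0$, $x_l^0=x^0$. A run *converges* if $x_l^k\to x^*$ for every $l$.

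Let $G$ be a directed graph on $\{1,\dots,n\}$, with loops allowed. If $j\to i$ is an arc, then $j$ is a *parent* of $i$, and $i$ is a *child* of $j$. Put

$$f_{li}(x)=\big(E_lT_l(x)\big)(i),\qquad\text{so that}\qquad R(x)_{ij}=\sum_l\left|\frac{\partial f_{li}(x)}{\partial x(j)}\right|.$$

**Definition 2.1.** A method is of *type* $(G,m)$ if each $f_{li}$ depends only on the variables $x(j)$ with $j$ a parent of $i$, and if for each $i$ at most $m$ of the entries $(E_l)_{ii}$ are nonzero. The *threshold* $\lambda(G,m)$ is the supremum of all $\lambda\ge0$ such that every bounded run of every method of type $(G,m)$ satisfying (3) converges.

The graph is that of the iteration. For splittings of point Jacobi type it is given by the stencil of $F$. If $G'$ is a subgraph of $G$, then $\lambda(G,m)\le\lambda(G',m)$, since a method on $G'$ can be padded with zero components.

Cycles are always directed and have distinct vertices, and a loop is a cycle of length one. Two distinct vertices with a common parent are *siblings*.

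**Definition 2.2.** A nonempty directed graph $H$ is a *trap* if every vertex of $H$ has a parent in $H$, and every cycle of $H$ contains two vertices that are siblings in $H$. We say that $G$ contains a trap if some subgraph of $G$, not necessarily induced, is a trap.

In the terminology of [14], a trap is a siblings-on-cycles graph without sources. A trap has no loops. Every trap contains a strongly connected trap, namely any strong component that no arc enters from outside.

**Remark 2.3.** It is important that (2) involves the derivatives of the maps $T_l$. The corresponding condition on the Jacobi matrix of $F'(x)$ fails already for $n=2$. Let $s$ and $g$ be smooth, odd and nondecreasing, with $s(t)=1$ for $t\ge1/4$, $g=0$ on $[0,1/4]$, and $g(1)=2$. Let

$$F(u,v)=\big(u+s(u-g(v)),\ v+s(v+g(u))\big).$$

If both off-diagonal entries of $F'$ were nonzero at a point, then $|u|,|v|>1/4$, $|u-g(v)|<1/4$ and $|v+g(u)|<1/4$. These inequalities give both $uv>0$ and $uv<0$. Hence $F'$ is everywhere triangular with positive diagonal. Nevertheless, the nonlinear Jacobi method acts on the four points $(\pm1,\pm1)$ as the rotation $(u,v)\mapsto(v,-u)$.

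## 3. Convergence of bounded iterations

A *box* is a product $K$ of compact intervals, possibly degenerate. The lengths $w_i$ of these intervals are its *widths*. We write $\operatorname{osc}_Kf=\max_Kf-\min_Kf$. We need one classical result.

**Lemma 3.1** [10, theorem 3]. Let $\Phi:[0,1]^p\to\mathbb R^p$ be continuously differentiable, and let all principal minors of $\Phi'(t)$ be positive for every $t$. If $t\in[0,1]^p$ and $\Phi(t)\le\Phi(0)$ componentwise, then $t=0$.

**Lemma 3.2.** Let $\rho(R(z))<\lambda$ for all $z$ in a box $K$, and let $x,y\in K$ be distinct. Then there is an index $i$ with $x(i)\ne y(i)$ and

$$\sum_l|f_{li}(y)-f_{li}(x)|<\lambda\,|y(i)-x(i)|.$$

*Proof.* Let $h=y-x$ and $U=\{i:h(i)\ne0\}$. For $t\in[0,1]^U$, let $z(t)\in K$ have components $x(i)+t_ih(i)$ for $i\in U$, and $x(i)$ otherwise. Let $\sigma_{li}$ be the sign of $f_{li}(y)-f_{li}(x)$, and set

$$\Phi_i(t)=\lambda|h(i)|\,t_i-\sum_l\sigma_{li}f_{li}(z(t)),\qquad i\in U.$$

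Then $\Phi'(t)=(\lambda I-B)\operatorname{diag}(|h(i)|)$, where $|B_{ij}|\le R(z(t))_{ij}$. Every principal submatrix of $B$ has spectral radius less than $\lambda$, so all principal minors of $\Phi'(t)$ are positive. By lemma 3.1, $\Phi_i(1,\dots,1)>\Phi_i(0)$ for some $i\in U$, which is the assertion. □

Lemma 3.2 compares two points. An asynchronous iteration requires control over a whole box, because different components are evaluated at different points. The next lemma provides it.

**Lemma 3.3.** Suppose that $G$ contains no trap and that each vertex has at most $\Delta$ parents. Consider a method of type $(G,m)$ and a box $K$, not a single point, on which $\rho(R(x))<\lambda$. Then there is an index $i$ with $w_i>0$ and

$$\operatorname{osc}_Kf_{li}\le(2^\Delta-1)\lambda w_i,\qquad l=1,\dots,L.$$

*Proof.* Let $U=\{i:w_i>0\}$ and suppose that the assertion is false. For each $i\in U$, choose one of the functions $f_{li}$, call it $f_i$, with $\operatorname{osc}_Kf_i>(2^\Delta-1)\lambda w_i$. Let $P_i$ be the set of parents of $i$ in $U$. On $K$, the function $f_i$ depends only on the variables in $P_i$. For $S\subseteq P_i$ let

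$$V_i(S)=\max\big\{|f_i(x)-f_i(y)|:\ x,y\in K,\ x(j)=y(j)\text{ for all }j\notin S\big\}.$$

Let $S_i$ be a maximal subset of $P_i$ such that $V_i(S_i)\le(2^{|S_i|}-1)\lambda w_i$. The empty set has this property and $P_i$ does not, so $Q_i=P_i\setminus S_i$ is nonempty. By maximality,

$$V_i(S_i\cup\{j\})>(2^{|S_i|+1}-1)\lambda w_i\ge2V_i(S_i)+\lambda w_i,\qquad j\in Q_i. \tag{5}$$

Let $H$ be the subgraph of $G$ with vertex set $U$ in which the parents of $i$ are the elements of $Q_i$. Every vertex of $H$ has a parent, and $H$ is not a trap. Hence $H$ has a cycle $C$ for which the sets $Q_i$, $i\in C$, are pairwise disjoint.

For $i\in C$, let $p(i)\in Q_i$ be the predecessor of $i$ on $C$, and let $\xi_i,\eta_i\in K$ be a pair attaining $V_i(S_i\cup\{p(i)\})$. By disjointness we can define $x,y\in K$ as follows. On each $Q_i$, $i\in C$, they agree with $\xi_i$ and $\eta_i$, respectively. In the remaining components they agree with each other. Then $x$ and $y$ can differ only in the components $p(i)$, that is, only on $C$.

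For $i\in C$, the vectors $x$ and $\xi_i$ agree on $P_i\setminus S_i$, so $|f_i(x)-f_i(\xi_i)|\le V_i(S_i)$. The same holds for $y$ and $\eta_i$. From (5) we obtain

$$|f_i(x)-f_i(y)|>\lambda w_i\ge\lambda|x(i)-y(i)|\qquad\text{for all }i\in C.$$

In particular $x\ne y$, and lemma 3.2 is contradicted. □

We can now prove the characterization.

**Theorem 3.4.** Let each vertex of $G$ have at most $\Delta\ge1$ parents, loops included, and let $m\ge1$.

(a) If $G$ contains no trap, then every bounded run of a method of type $(G,m)$ converges, provided that

$$\rho(R(x))<\frac1{m(2^\Delta-1)}\qquad\text{for all }x. \tag{6}$$

(b) If $G$ contains a trap, then there is an ANM method of type $(G,1)$, with bounded $C^\infty$ maps $T_l$ and $\rho(R(x))=0$ for all $x$, that has a bounded run with bounded delays which does not converge.

Thus $\lambda(G,m)>0$ if and only if $G$ contains no trap.

*Proof.* (a) Given a bounded run, let $Y_l$ consist of $x^*$ and the accumulation points of the sequence $x_l^k$. Let $K$ be the smallest box containing the compact set $\sum_lE_lY_l$.

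For large $k$, the vector $x_l^k$ is the result of an update (4) whose indices $r(j,\cdot)$ tend to infinity with $k$. Passing to subsequences and using continuity, we find that each accumulation point of $x_l^k$ has the form $T_l(\sum_jE_jy_j)$ with $y_j\in Y_j$. So does $x^*$. Therefore $Y_l\subseteq T_l(K)$, and the widths of $K$ satisfy

$$w_i\le\sum_l\operatorname{osc}_Kf_{li},\qquad i=1,\dots,n. \tag{7}$$

At most $m$ terms of this sum are nonzero. By compactness there is a $\lambda<1/(m(2^\Delta-1))$ with $\rho(R(x))<\lambda$ on $K$. If $K$ were not a point, lemma 3.3 and (7) would give $w_i\le m(2^\Delta-1)\lambda w_i<w_i$ for some $i$. Hence $K=\{x^*\}$, and $Y_l=\{x^*\}$ for every $l$.

(b) Let $H$ be a strongly connected trap in $G$, with $q$ arcs. Parents and children now refer to $H$. Call a vertex a *junction* if it has at least two parents. Every cycle contains a junction, since otherwise it would contain no siblings. Hence positive integers $a_v,d_i$ are defined recursively by

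$$a_v=\sum_{i:\,v\to i}d_i,\qquad d_i=\begin{cases}q,& i\text{ a junction},\\ a_i,&\text{otherwise.}\end{cases}$$

The number $a_v/q$ counts the walks that leave $v$ and stop at the first junction they reach. Such a walk is determined by its last arc, so $a_v\le q^2$.

Partition $A_v=\{1,\dots,a_v\}$ into sets $A_{v,i}$ of cardinality $d_i$, one for each child $i$ of $v$. The set $\Omega_i=\prod_{v:\,v\to i}A_{v,i}$ has at least $a_i$ elements, so there is a surjection $\tau_i:\Omega_i\to A_i$. Let $\chi$ be a smooth function supported in $(-1/2,1/2)$ with $\chi(0)=1$. Define

$$T(x)(i)=\sum_{\alpha\in\Omega_i}\tau_i(\alpha)\prod_{v:\,v\to i}\chi\big(x(v)-\alpha_v\big)$$

for $i$ in $H$, and $T(x)(i)=0$ otherwise. Take $F(x)=x-T(x)$, $x^*=0$, $L=n$ and $\widehat F_l(x,y)=y-T(x)$. Let $E_l$ select the $l$th component. Then $T_l=T$ and $R(x)=|T'(x)|$.

Row $i$ of $T'(x)$ vanishes unless, for every parent $v$ of $i$, the distance from $x(v)$ to $A_{v,i}$ is less than $1/2$. Thus the rows of two siblings are never both nonzero. The graph of $R(x)$ therefore has no cycle, and $\rho(R(x))=0$.

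We arrange a run in rounds. The first round consists of the arbitrary starting iterates, chosen so that $x_v^k(v)$ takes every value in $A_v$, for each $v$ in $H$. In each later round, processor $i$ in $H$ performs one update for every $\alpha\in\Omega_i$, reading the values $\alpha_v$ from the preceding round. It thereby produces every value in $A_i$ again. The other processors update once per round. The run and its delays are bounded, and it does not converge to $0$. □

We add some comments on part (a).

**Remark 3.5.** Condition (6) does not imply contraction at $x^*$ in a weighted max norm, which is the hypothesis of [1,6]. Fix a smooth function $\phi$ with

$$0\le\phi\le1,\qquad\phi(t)=0\ \text{ for }t\le\tfrac12,\qquad\phi(t)=1\ \text{ for }t\ge\tfrac34. \tag{8}$$

Let $L=1$ and $T(u,v)=\big(c\,\phi(v-1),\ \varepsilon\,\phi(u)\phi(1-v)\big)$ with $c,\varepsilon>0$. The Jacobian is everywhere triangular, and $\rho(R)\le\varepsilon\max|\phi'|$. A graph on two vertices contains no trap, so the theorem applies for small $\varepsilon$ and every $c$. However, $T(1,0)=(0,\varepsilon)$ and $T(0,2)=(c,0)$. If $c\varepsilon>2$, no weighted max norm satisfies $\|T(x)\|\le\|x\|$ for all $x$.

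**Remark 3.6.** Boundedness cannot be omitted. For $0<\mu<1$ and $t_+=\max(t,0)$, let

$$T(t,u,v)=\big(-\mu t,\ (t_+)^2v^2,\ ((-t)_+)^2u^2\big).$$

The graph of this map contains no trap, and $\rho(|T'|)=\mu$ everywhere. The $k$th iterate of $(1,0,\mu^{-2})$ has max norm $\mu^{-2k-2}$.

Boundedness can be enforced by following each $T_l$ with the projection onto a box $D$ containing $x^*$. The projection does not increase oscillations, so (7) still holds, now with $K\subseteq D$. Thus, if $G$ contains no trap and (6) holds on $D$, every run of the projected method converges.

**Remark 3.7.** Part (a) also holds when each $x(i)$ is a block of variables with its own norm, each $E_l$ is a multiple of the identity on every block, and $R(x)_{ij}=\sum_l\|\partial f_{li}(x)/\partial x(j)\|$. In the proofs, boxes become products of compact convex sets, and widths and oscillations become diameters. Each sign $\sigma_{li}$ becomes a functional of norm one that attains the norm of $f_{li}(y)-f_{li}(x)$. No other change is needed.

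## 4. The planar case

The *underlying graph* of $G$ is the simple undirected graph obtained by deleting loops and ignoring directions.

**Theorem 4.1.** If the underlying graph of $G$ is planar and has no triangle, then $G$ contains no trap.

*Proof.* Suppose otherwise, and let $H$ be a trap in $G$ with the fewest arcs. Then $H$ is strongly connected and has no loops. It has no cycle of length two, since the two vertices and their common parent would form a triangle. Fix a drawing of $H$ in the plane.

We first find a cycle with empty interior. Choose a cycle $C$ whose closed interior contains the fewest arcs. Suppose that some arc not on $C$ lies inside $C$, and let $C'$ be a cycle through this arc. If $C'$ has at most one vertex on $C$, then $C'$ lies in the closed interior of $C$. Otherwise $C'$ contains a directed path through the interior joining two distinct vertices of $C$, and a part of $C$ completes this path to a cycle. In both cases we obtain a cycle whose closed interior contains fewer arcs, which is impossible. Thus $H$ lies in the closed exterior of $C$, which we regard as a disc on the sphere.

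The cycle $C$ contains siblings $t,t'$ with a common parent $v$. We define a path $Z$ across the disc as follows.

- If $v\notin C$, let $Z$ be the path $t\leftarrow v\to t'$.
- If $v\in C$, let $Z$ be one of the arcs $v\to t$, $v\to t'$ that is not an arc of $C$.

Since $H$ has no triangles and no cycles of length two, every arc of $H$ joining two vertices of $Z$ belongs to $Z$.

The path $Z$ cuts the disc into two closed discs whose intersection is $Z$. Let $H_1$ and $H_2$ be the subgraphs drawn in them, numbered so that $H_1$ contains an arc entering $v$. Every vertex of $H_1$ has a parent in $H_1$. Indeed, this holds for $v$ by the numbering, the other vertices of $Z$ have the parent $v$, and the remaining vertices keep all their arcs. Moreover, $H_1$ omits at least one arc of $C$. By minimality $H_1$ is not a trap, so it has a cycle $C_1$ containing no siblings of $H_1$.

Since $H$ is a trap, $C_1$ contains distinct vertices $i,i'$ with a common parent $u$ in $H$. One of the two arcs, say $u\to i$, is not in $H_1$. This arc lies in $H_2$, so $i\in Z$. It is not an arc of $Z$, so $u\notin Z$, and hence $u\notin H_1$. It follows that $u\to i'$ also lies in $H_2$, and so $i'\in Z$.

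The vertices $i,i'$ are not adjacent, since they would form a triangle with $u$. Therefore $Z$ has three vertices and $\{i,i'\}=\{t,t'\}$. But $t$ and $t'$ have the common parent $v$ in $H_1$, contrary to the choice of $C_1$. □

Neither hypothesis can be dropped, as the following traps show. Take three vertex-disjoint directed paths $W_1,W_2,W_3$, where $W_a$ starts at $s_a$ and ends at $e_a$, possibly with $s_a=e_a$. Add the six arcs

$$e_a\to s_b,\qquad a\ne b. \tag{9}$$

Every vertex has a parent, every cycle contains two of the $s_a$, and any two of these are siblings. Thus the graph is a trap. If all three paths are single vertices, it is a triangle with arcs in both directions. If none is, its underlying graph is a subdivision of $K_{3,3}$.

**Corollary 4.2.** Let $G$ be symmetric, i.e., $i\to j$ implies $j\to i$, and let its underlying graph be planar. Then $\lambda(G,m)>0$ if and only if the underlying graph has no triangle.

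*Proof.* Combine theorems 3.4 and 4.1 with the trap just described. □

## 5. The effect of overlap

The constant $1$ in the local theorem of [13] does not depend on the overlap. The constant in (6) does, and we show that this is unavoidable.

**Theorem 5.1.** Let $G_2$ be the graph on two vertices with both arcs and both loops. Then

$$\lambda(G_2,m)=\frac1{2m+1}.$$

The upper bound holds already for ANM methods with $C^\infty$ splittings.

*Proof.* For the lower bound, let (3) hold with $\lambda<1/(2m+1)$. Given a bounded run, let $K$ be the box in the proof of theorem 3.4(a). It suffices to show that $K$ is a point. Suppose, say, that $w_2>0$. By (7), some $g=f_{l2}$ and some $p,q\in K$ satisfy

$$|g(p)-g(q)|\ge w_2/m>2\lambda w_2.$$

For the pair $p,q$, lemma 3.2 can hold only with $i=1$. Hence $w_1>0$ and $\sum_l|f_{l1}(p)-f_{l1}(q)|<\lambda w_1$.

For every $z\in K$ there is a $p'\in\{p,q\}$ with $|g(z)-g(p')|>\lambda w_2$. Lemma 3.2 then gives $|f_{l1}(z)-f_{l1}(p')|<\lambda w_1$ for all $l$. Consequently

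$$\operatorname{osc}_Kf_{l1}\le2\lambda w_1+|f_{l1}(p)-f_{l1}(q)|.$$

Summing over the at most $m$ nonzero functions $f_{l1}$ and using (7), we get $w_1\le(2m+1)\lambda w_1<w_1$, a contradiction.

For the upper bound, let $1/(2m+1)<\lambda<1/m$. Put $a=1/((2m+1)\lambda)$ and choose $b$ with $a<b<1$. Let $\psi$ be smooth and odd, with $0\le\psi'\le1$ and $\psi(t)=a$ for $t\ge b$. Let $\beta_1,\dots,\beta_m$ be smooth functions with values in $[0,1]$ and disjoint supports in $(b,\infty)$, to be specified below. Put $\beta=\sum_l\beta_l$ and $\gamma_l=\beta_l+\beta/m$, and define

$$f_l(u,v)=\frac\lambda m\psi(u)+\lambda\big(a-\psi(u)\big)\gamma_l(-v)-\lambda\big(a+\psi(u)\big)\gamma_l(v),\qquad g_l(u,v)=f_l(v,-u).$$

We use $L=2m$ processors. For $l=1,\dots,m$ let

$$T_l=(mf_l,0),\quad E_l=\operatorname{diag}(1/m,0),\qquad T_{m+l}=(0,mg_l),\quad E_{m+l}=\operatorname{diag}(0,1/m).$$

These maps are bounded and odd, and they form a method of type $(G_2,m)$ with $x^*=0$.

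We next estimate $\rho(R)$. We have

$$\frac{\partial f_l}{\partial u}=\lambda\psi'(u)\left(\frac{1-\beta(|v|)}m-\beta_l(|v|)\right).$$

Thus $\sum_l|\partial f_l/\partial u|\le\lambda$, and likewise $\sum_l|\partial g_l/\partial v|\le\lambda$. The derivatives $\partial f_l/\partial v$ and $\partial g_l/\partial u$ vanish outside the sets

$$\{v<-b,\ u<b\}\cup\{v>b,\ u>-b\}\quad\text{and}\quad\{u>b,\ v<b\}\cup\{u<-b,\ v>-b\},$$

respectively. These sets are disjoint. Hence $R$ is everywhere triangular and $\rho(R)\le\lambda$.

The method is an ANM method. Indeed, $B_l(x)=\int_0^1T_l'(tx)\,dt$ is triangular, with diagonal entries of modulus at most $m\lambda<1$. Therefore

$$\widehat F_l(x,y)=(I-B_l(x))^{-1}\big(y-T_l(x)\big)$$

is a smooth splitting of $F(x)=x$, with solution operator $T_l$.

It remains to choose the $\beta_l$ and the run. Let $t_j=1-j\varepsilon$ for $0\le j<2m$, where $\varepsilon>0$ is so small that $t_j>b$ and $2^m\varepsilon\le1/m$. For $u\le-b$ and $t$ in the support of $\beta_l$,

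$$f_l(u,-t)=-\frac{\lambda a}m+2\lambda a\Big(1+\frac1m\Big)\beta_l(t).$$

This is negative if $\beta_l(t)=0$, and it equals $1/m$ if $\beta_l(t)=1$. We can therefore choose $\beta_l$, supported near $t_{2l-2}$ and $t_{2l-1}$, so that

$$f_l(u,-t_{2l-2+d})=\frac1m-d\,2^{l-1}\varepsilon,\qquad d\in\{0,1\},\quad u\le-b. \tag{10}$$

Suppose that during one round, for each $l$, processors $l$ and $m+l$ each produce the four weighted values $\pm(1/m-d\,2^{l-1}\varepsilon)$. We choose the starting iterates in this way. Since $2m\le2^m$, the binary expansion of $j$ shows that each $\pm t_j$ is a sum of such values, one for each $l$. By a choice of delays, every point $(\pm t_j,\pm t_{j'})$ can thus be read in the next round. By (10), the oddness of $f_l$ and the definition of $g_l$, each processor can then produce its four values again. Repeating this gives a bounded run that does not converge. Letting $\lambda$ decrease to $1/(2m+1)$ completes the proof. □

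**Corollary 5.2.** Let $G$ be the five-point graph, with loops, on a finite subset of $\mathbb Z^2$ containing two neighboring points. Then

$$\frac1{31m}\le\lambda(G,m)\le\frac1{2m+1}.$$

Without loops, as for the exact nonlinear Jacobi method, the threshold is at least $1/(15m)$.

*Proof.* The lower bounds follow from theorems 4.1 and 3.4(a), with $\Delta=5$ and $\Delta=4$. The upper bound follows from theorem 5.1, since $G$ contains $G_2$. □

## 6. An example

We exhibit the trap (9) in two standard grids, and give a system on it for which convergence fails without delays. In $\mathbb Z^2$ take

$$s_1=(1,0),\quad s_2=(2,1),\quad s_3=(0,1),\qquad e_1=(1,1),\quad e_2=(0,0),\quad e_3=(2,0).$$

The points $e_a$ and $s_b$ are neighbors whenever $a\ne b$. Let $W_1$ be the arc $s_1\to e_1$. On the doubly periodic $N\times N$ grid with $N\ge4$, the other two paths can be taken as

$$W_2:\ (2,1),(3,1),(3,0),(4,0),\dots,(N,0)=e_2,$$

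$$W_3:\ (0,1),(0,2),(1,2),(2,2),(2,3),\dots,(2,N)=e_3.$$

In a three-dimensional grid containing a $3\times3\times3$ cube of points, place the six points in the middle layer. Lead $W_2$ through the layer above and $W_3$ through the layer below.

On any trap of the form (9), with $\phi$ as in (8) and indices modulo 3, define

$$T(x)(s_a)=\phi\big(x(e_{a+1})\big)\,\phi\big(1-x(e_{a+2})\big).$$

Let $T(x)(i)=\phi(x(j))$ if $j\to i$ is an arc of one of the paths, and let $T(x)(i)=0$ off the paths. As before, take $F(x)=x-T(x)$, $\widehat F_l(x,y)=y-T(x)$, and one variable per processor. The ANM method and its four variants in [13], with $\omega_l=1$, then coincide.

Row $s_{a+1}$ of $T'(x)$ vanishes if $x(e_{a+2})\le1/2$, and row $s_a$ vanishes if $x(e_{a+2})\ge1/2$. So at most one of these three rows is nonzero, and $\rho(R(x))=0$ for all $x$. In particular, $F'(x)=I-T'(x)$ is an H-compatible splitting of an H-matrix at every point, which is the hypothesis made at $x^*$ in [13, theorem 5.2]. By lemma 3.2, $x^*=0$ is the only zero of $F$.

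Start from the common initial vector that equals $1$ on $W_2$ and $0$ elsewhere. Perform Gauss–Seidel sweeps along $W_1,W_2,W_3$ and then over the remaining points. After each sweep the iterate is constant on each path, and the three values are

$$(0,1,0)\to(1,0,1)\to(0,1,0)\to\cdots.$$

The synchronous method fails as well: if it starts from the unit vector at $s_1$, the single entry $1$ circulates forever through $W_1,W_3,W_2$. Since $T$ is constant near every vector with entries in $\{0,1\}$, both failures occur for an open set of initial vectors.

Table 1 collects the results for common patterns.

**Table 1.** Thresholds for bounded runs, with loops included in each graph.

| Dependency graph | $\lambda(G,m)$ |
|---|---|
| two coupled unknowns | $1/(2m+1)$ |
| three-point, on an interval | between $1/(7m)$ and $1/(2m+1)$ |
| five-point, on a plane domain | between $1/(31m)$ and $1/(2m+1)$ |
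| five-point, doubly periodic, $N\ge4$ | $0$ |
| nine-point, or any symmetric pattern with a triangle | $0$ |
| seven-point, containing a $3\times3\times3$ cube | $0$ |
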